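\documentclass[prl,aps,onecolumn,amsmath,amssymb]{revtex4-2}
\newcommand{\C}{\mathsf{C}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Anomalous fixation from accumulated payoffs: a stretched-exponential law
on scale-free networks of large constant mean degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a scale-free network can make fixation stretched exponential at a
selection intensity that does not vanish with the population size. We consider
death--birth updating with positive, accumulated payoffs on a Chung--Lu network
with $N$ nodes and degree exponent $2<\nu<3$. The smallest expected degree
$\lambda$ is a sufficiently large constant, and the selection intensity is any
constant $s\ge1/\lambda$. Let $n=N^{(3-\nu)/2}$, the order of the number of hubs
of degree above $\sqrt N$. For every such two-strategy game and every initial
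state, the mean fixation time is at most $e^{O(n)}$, and each strategy present
takes over with probability at least $e^{-O(n)}$. In both bounds the order $n$ is
attained on an open set of games. For $\nu>3$, under the same conditions on
$\lambda$ and $s$, anti-coordination games started from a random mixture take at
least exponential time to fixate.
\end{abstract}
\maketitle

In evolutionary game theory, the reproductive success of an individual depends on
the strategies it meets. When each of two strategies does well while rare, as in
snowdrift games, a finite population stays near a metastable mixture until a large
fluctuation lets one strategy take over. The basic observables are the
\emph{fixation probability} and the \emph{mean fixation time} (MFT) $\tau$. In a
well-mixed population of size $N$, the MFT of such a game is exponential in
$N$~\cite{MA10}.

Assaf and Mobilia~\cite{AM12} asked whether a scale-free network changes this
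law. Building on the theory of voter models~\cite{SAR}, they predicted
\emph{anomalous fixation}, with $\ln\tau\sim N^{(\nu-2)/(\nu-1)}$ under link
dynamics for degree exponents $2<\nu<3$. Sabsovich, Mobilia and Assaf~\cite{SMA}
later withdrew the effect for link dynamics and obtained the exponent
$2(\nu-2)/(\nu-1)$ for voter updating. Both studies let fitness depend on the
global composition, average the adjacency matrix, and use a weak-selection
diffusion approximation. For games with local payoffs there are exact results to
first order in the selection intensity~\cite{Allen}, on lattices~\cite{CDP}, and
on special graphs such as stars~\cite{MFH}. Simulations show that hubs matter most
when payoffs are accumulated over all neighbors~\cite{SP}, and mean-field theories
show that degree-dependent influence speeds up neutral consensus~\cite{SS,BCP}. We
know of no proof of a stretched-exponential fixation law for a game on a sparse
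scale-free network.

In this Letter we prove such a law for the death--birth process of Ohtsuki
\textit{et al.}~\cite{OHLN} with positive accumulated payoffs. The network has
$2<\nu<3$ and a large constant mean degree, and the selection intensity is fixed
and not too small. The exponent is $(3-\nu)/2$. Unlike the exponents above, which
concern different update rules, it decreases with $\nu$. The reason is that
ancestral lineages climb to the hubs, so the fate of the population is decided in
a ``rich club'' of about $N^{(3-\nu)/2}$ nodes. This set is known from the study of
large cliques~\cite{JLN}.

The main task is to show that the rest of the network cannot keep a strategy
alive. A positive fraction of the nodes lie in irregular regions that can trap
lineages. For the contact process on power-law graphs, local traps reinfect one
another and give exponentially long survival at every infection
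rate~\cite{CD,MMVY}. We show that this does not happen here. We borrow from
Bhamidi, Nam, Nguyen and Sly~\cite{BNNS} the idea of delaying recoveries on a tree
and reading off lifetimes from an invariant measure. Our lineages have no
recoveries and can only escape, so we add a look-ahead construction that discards
those that will never return.

\medskip
{\it The model.} Node $i\in\{1,\dots,N\}$ has weight
$w_i=\lambda(N/i)^{1/(\nu-1)}$, and $W=\sum_iw_i$. Distinct nodes are linked
independently with probability $\min(1,w_iw_j/W)$~\cite{CL}. The degree $k_i$ has
mean $(1+o(1))w_i$, the degree distribution decays as $k^{-\nu}$, and the mean
degree tends to $\lambda(\nu-1)/(\nu-2)$. The population occupies the component of
node $1$, which is the giant component. The network is drawn once. ``With high
probability'' (whp) refers to this draw, as $N\to\infty$ with all other parameters
fixed.

A node $x$ holds a cooperator $\C$ ($\eta_x=1$) or a defector $\D$ ($\eta_x=0$).
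A $\C$ earns $a$ against a $\C$ and $b$ against a $\D$. A $\D$ earns $c$ against a
$\C$ and $d$ against a $\D$. The fitness of $x$ is $f_x=1+s\Pi_x$, where $\Pi_x$
is the sum of its payoffs against all its neighbors. Each node updates at rate one
and copies a neighbor chosen with probability proportional to fitness. In the
\emph{fair state} the types are given by independent fair coins. We write $\phi^C$
for the fixation probability of $\C$. The symbols $\lesssim$, $\asymp$ and the
letters $C,c_1,c_2,\dots$ refer to positive constants independent of $N$.

\medskip\noindent
{\bf Theorem 1.} {\it Let $2<\nu<3$, $a,b,c,d>0$ and $n=N^{(3-\nu)/2}$. There is
$\lambda_0=\lambda_0(\nu,a,b,c,d)$ such that, for fixed $\lambda\ge\lambda_0$ and
$s\ge1/\lambda$, the following hold whp.

(i) From every initial state, $\tau\le e^{Cn}$, and each type that is present
fixates with probability at least $e^{-Cn}$.

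(ii) If $a+b>2d$ and $c+d>2a$, then from the fair state
\[\ln\tau\asymp N^{(3-\nu)/2}.\]

(iii) If $\max(a,b)<\min(c,d)$, then from the fair state, or from a single
cooperator placed anywhere,
\[-\ln\phi^C\asymp N^{(3-\nu)/2}.\]}

\noindent
{\bf Theorem 2.} {\it Let $\nu>3$, $b>d>0$ and $c>a>0$. There is
$\lambda_0=\lambda_0(\nu,a,b,c,d)$ such that, for fixed $\lambda\ge\lambda_0$ and
$s\ge1/\lambda$, whp $\ln\tau\gtrsim N$ from the fair state.}
\medskip

Both payoff matrices simulated in~\cite{AM12} have $a=d=1$ and $b,c>1$, so they
satisfy the payoff conditions of Theorems 1(ii) and 2.

\medskip
{\it Hubs and irregular nodes.} Until the proof of Theorem 2, let
$\alpha=\nu-2\in(0,1)$. Then $w_i/\sqrt N=\lambda(n/i)^{1/(1+\alpha)}$. Since
$2-\alpha<1/\alpha$, we can fix $\kappa\in(0,1)$, $\zeta$, $\beta$, $\theta$ and
$\sigma>0$, depending only on $\nu$, with
\begin{gather*}
\zeta=2-\alpha+3\kappa<\frac1\alpha,\qquad \beta=\frac{1-\alpha\zeta}{2},\qquad
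\frac{\alpha}{1+\alpha}<\theta<\frac1{1+\zeta},\\
\sigma<\min\Big\{\frac\alpha4,\ \frac{1-\alpha}{12},\
\Big(\frac12-\theta\Big)(1-\alpha)\Big\}.
\end{gather*}
A node is \emph{heavy} if $w\ge N^\theta$ and \emph{light} otherwise. Direct
summation gives $W\asymp\lambda N$ and, for $\lambda\le u\le w_1$,
\begin{equation}\label{sums}
\sum_{u\le w_z\le2u}w_z\asymp\sum_{w_z\ge u}w_z\asymp W(\lambda/u)^\alpha,\qquad
\sum_{w_z\le u}w_z^2\lesssim W\lambda^\alpha u^{1-\alpha},
\end{equation}
with constants depending only on $\nu$.

Put $g_y=k_y+1/s$ and $G_x=\sum_{y\sim x}g_y$. Let $P_{xy}=g_y/G_x$ for linked
nodes and $P_{xy}=0$ otherwise. With $R=\max(1,a,b,c,d)/\min(1,a,b,c,d)$, in every
state
\begin{equation}\label{compare}
R^{-1}P_{xy}\le\Pr(\text{an update of $x$ copies $y$})\le RP_{xy}.
\end{equation}
The \emph{length} of a subgraph $F$ is $\ell(F)=\sum_{xy\in F}\ln(w_xw_y)$. Let
$S$ be the set of nodes of the population that lie on a cycle of length at most
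$\sigma\ln N$.

\medskip\noindent
{\bf Lemma 1.} {\it For fixed $\lambda\ge2$ and $s>0$, the following hold whp.

(a) All nodes have $k_x\le2w_x+C\ln N$, and $k_x=(1+o(1))w_x$ uniformly for
$w_x\ge N^\sigma$.

(b) For heavy $y$ and $N^\theta\le u\le\sqrt N\ln N$,
\[
G_y\gtrsim N^{1-\alpha}w_y^\alpha,\qquad
\sum_{z\sim y,\ w_z<u}g_z\lesssim w_yu^{1-\alpha},\qquad
\sum_{w_z\ge u}g_z\lesssim Nu^{-\alpha}.
\]
Consequently
\begin{equation}\label{tails}
\sum_{w_z<u}P_{yz}\lesssim(uw_y/N)^{1-\alpha},\qquad
\sum_{w_z\ge u}P_{yz}\lesssim(uw_y/N)^{-\alpha}.
\end{equation}

(c) $k_y^{-1}\sum_{z\sim y}(1-P_{zy})\to0$ uniformly for $w_y\ge\sqrt N/\ln N$.

(d) $|S|\le N^{2\sigma}$, and every node of the population is at most
$N^{2\sigma}$ links from node $1$.}

\medskip\noindent
{\it Proof.} (a) is Chernoff's bound.

(b) Node $y$ is linked to every other node of weight at least $W/w_y$, and
$N^\sigma\le W/w_y=o(w_1)$. So the first and third bounds follow from (a) and
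\eqref{sums}. The total weight of the neighbors of $y$ below $u$ has mean
$\lesssim w_yu^{1-\alpha}$ and independent terms bounded by $u$. Since
$\theta>\alpha/2$, the ratio $w_yu^{-\alpha}$ exceeds a positive power of $N$.
Chernoff's bound for dyadic $u$, together with (a), gives the second bound.

(c) Suppose $z\sim y$ has $w_z<N^\sigma$ and no other neighbor of weight at least
$N^{1/4}$. Then $G_z-g_y\lesssim N^{\sigma+1/4}=o(g_y)$. A node of weight below
$N^\sigma$ has such another neighbor with probability $O(N^{\sigma-\alpha/4})$.
These events are independent of each other and of the links to $y$. The expected
number of neighbors of $y$ with weight at least $N^\sigma$ is $o(w_y)$. By
Chernoff's bound, only $o(w_y)$ neighbors are exceptions.

(d) A given cycle with $m$ nodes and length at most $\sigma\ln N$ is present with
probability at most $N^\sigma W^{-m}$. Hence
$\E|S|\le N^\sigma\sum_{m\ge3}(N/W)^m\le N^\sigma$.

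For the distances, let $B=\{w\ge N^\sigma\}$ and condition on the graph outside
$B$. The nodes outside $B$ are linked to $B$ independently, each with probability
$\gtrsim N^{-\alpha\sigma}$. So whp every breadth-first search outside $B$ that
finds $\lceil N^\sigma\rceil$ nodes has found a neighbor of $B$ among them. Every
node of the population is thus within $N^\sigma+1$ links of $B$. By \eqref{sums}
and $\theta(1+\zeta)<1$, a light node of weight $w$ has on average
$\gtrsim w^{2\beta}$ neighbors of weight at least $\lambda w^\zeta$. Whp all light
nodes of $B$ have one, so $O(1)$ further links reach a heavy node. Every other
heavy node is linked to node $1$. \done

Call a light node $y$ of weight $w$ \emph{bad} if at least one of the following
holds:
\begin{itemize}
\item $k_y\notin[w/2,2w]$;
\item $y$ has fewer than two neighbors of weight at least $\lambda w^\zeta$;
\item the neighbors of $y$ of weight below $w^{1+\kappa}$ have total weight above
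$\lambda w^{2-\alpha+\kappa}$.
\end{itemize}
Put $h_y=\max(w_y,k_y/2)$. Since $1/s\le\lambda$, we have $g_y\le3h_y$. By Lemma
1(a), every node that is not bad, heavy or light, has $h_y=w_y$ and $k_y\ge w_y/2$.

\medskip\noindent
{\bf Lemma 2.} {\it If $\lambda$ is large, whp every tree $T$ in the network
satisfies}
\[\sum_{y\in T\ {\rm bad}}h_y^\beta\le\ell(T)+2\ln N.\]

\noindent
{\it Proof.} Constants here do not depend on $\lambda$. Condition on the presence
of a given tree $T$ with $m$ nodes. Let $y\in T$ be light, with weight $w$ and
degree $t$ in $T$, and put $Y_y=h_y^\beta\mathbf 1\{y\text{ bad}\}$.

The number $k'=k_y-t$ of other links has mean at most $w$, so
$\E e^{(k'-2w)^+/2}\le2$. By concavity, $h_y^\beta\le w^\beta+(k_y-2w)^+/8$ for
large $\lambda$. Thus $\E e^{4Y_y}\le2e^{4w^\beta+t/2}$. If $t\ge w^\beta$, this
gives $\E e^{2Y_y}\le2e^{3t}$.

If $t<w^\beta$, Chernoff's bound gives each of the three conditions probability at
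most $e^{-c_1w^{2\beta}}$. For the second, use the mean computed in Lemma 1(d).
For the third, the links of $T$ contribute at most $w^{2-\alpha+\kappa}$, while the
rest has mean $\lesssim\lambda^\alpha w^{2-\alpha+\kappa}$ and terms at most
$w^{1+\kappa}$. Cauchy--Schwarz then gives $\E e^{2Y_y}\le2$.

Each link affects at most two of the $Y_y$. Finner's generalized H\"older
inequality~\cite{Finner} therefore gives
$\E\prod_ye^{Y_y}\le\prod_y(\E e^{2Y_y})^{1/2}\le C^m$. There are at most $(eN)^m$
possible trees with $m$ nodes, and $T$ is present with probability at most
$e^{\ell(T)}W^{1-m}$. Summing over the trees present,
\[
\E\sum_Te^{\sum_yY_y-\ell(T)}\le\sum_{m\ge1}(CeN)^mW^{1-m}\lesssim N
\]
for large $\lambda$. Markov's inequality finishes the proof. \done

\medskip
{\it Ancestral lineages.} Suppose that some nodes are pinned to $\D$. By
\eqref{compare}, the cooperators are dominated by a biased voter model in which
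$x$ turns to $\C$ at rate $R\sum_yP_{xy}\eta_y$ and to $\D$ at rate
$R^{-1}\sum_yP_{xy}(1-\eta_y)$. We use the standard dual of this
model~\cite{BG}, speeded up by the factor $R$.

Put $\Lambda=R^2$. At rate $\Lambda$, a dual particle at $x$ is replaced by a
particle at a neighbor drawn from $P_{x\cdot}$ and, with probability $1-1/\Lambda$,
by a second particle at $x$. Particles on the same node coalesce, and particles on
pinned nodes are killed. A node $y$ can hold a $\C$ only if the dual started from
$y$ has survived. Hence
\begin{equation}\label{dual}
\int_0^\infty\Pr(\eta_y(t)=1)\,dt\le R\,\Phi(y),
\end{equation}
where $\Phi(y)$ is the \emph{particle time} of that dual, meaning the expected
time integral of its number of particles.

The next result is the core of the paper. Let $\mathcal A$ be the union of $S$ and
the set of heavy nodes.

\medskip\noindent
{\bf Proposition 1.} {\it If $\lambda\ge\lambda_0(\nu,R)$ and $s\ge1/\lambda$, the
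following holds whp. For every $y_0\notin\mathcal A$ with a neighbor
$o\in\mathcal A$, the dual started from $y_0$ and killed on $\mathcal A$ has
particle time at most $N^\sigma$.}

\medskip\noindent
{\it Proof.} Constants in this proof depend only on $\nu$ and $R$.

\emph{Step 1: unfolding the network.} Let $\mathcal T$ be the tree, rooted at $o$,
of non-backtracking paths that begin with the link $oy_0$ and stop when they next
reach $\mathcal A$. A vertex of $\mathcal T$ inherits $w$, $h$, $P$ and badness
from the endpoint of its path. The root and the leaves above $\mathcal A$ are
\emph{absorbing}.

A subtree of length at most $\sigma\ln N$ projects injectively to the network.
Otherwise one of its paths would project to a closed non-backtracking walk, and a
non-absorbing vertex would lie above a node of $S$.

Now let $T\subset\mathcal T$ be any finite subtree, and take a walk that crosses
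each of its edges twice. Cut the walk greedily into pieces of length at most
$\sigma\ln N$, omitting one edge between consecutive pieces. There are at most
$1+2\ell(T)/(\sigma\ln N)$ pieces, and they cover all vertices. Lemma 2, applied to
each piece, gives
\begin{equation}\label{cover}
\sum_{z\in T\ {\rm bad}}h_z^\beta\lesssim\ell(T)+\ln N.
\end{equation}

\emph{Step 2: clean and tainted vertices.} A child $z$ of $y$ is \emph{high} if
$w_z\ge h_y^{1+\kappa}$, and \emph{low} otherwise. A bad vertex $z$ \emph{taints}
$y$ if one of the following holds:
\begin{itemize}
\item $z=y$;
\item $z$ is a child of $y$ and $h_z\ge w_y^\kappa$;
\item $z$ taints a high child of $y$.
\end{itemize}
Let $\Delta_y$ be the largest $h_z$ among the vertices that taint $y$. If there
are none, $y$ is \emph{clean} and $\Delta_y=1$. A child is \emph{open} if it is
high and clean. All high children of a clean vertex are open.

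If $z$ taints $y$, all weights on the path from $y$ to $z$ are at most
$h_z^{1/\kappa}$. Their logarithms grow geometrically, except possibly at the last
step. So this path has length $\lesssim\ln h_z$, and $z$ taints $\lesssim\ln h_z$
vertices.

Let $y$ be clean and non-absorbing, with weight $w$. It has a child of weight at
least $\lambda w^\zeta$. That child is not bad, so $G_y\ge\lambda w^\zeta/2$. Each
low child $z$ has $h_z=w_z$ or $h_z<w^\kappa$, so $g_z\le3w^\kappa w_z$. If $y$ is
a high child of $x$, then $g_x\le3w$. Therefore
\begin{equation}\label{clean}
\sum_{z\ {\rm low}}P_{yz}\le6w^{-\kappa},\qquad
P_{yx}\le w^{-\kappa}\ \text{ if $y$ is a high child of $x$}.
\end{equation}

If $y$ is tainted, then
\begin{equation}\label{tainted}
h_y\le\Delta_y^{1/\kappa},\qquad
h_z\le\Delta_y^{2/\kappa}\ \text{ for every child $z$ that is not open}.
\end{equation}
Indeed, either $h_y=w_y$ or $y$ taints itself. A tainted high child has
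$\Delta_z\le\Delta_y$. A low child either has $h_z=w_z<h_y^2$, or is bad and has
$h_z\le\max(w_y^\kappa,\Delta_y)$.

\emph{Step 3: looking ahead.} We run the particles on $\mathcal T$ with fewer
coalescences, killing them at absorbing vertices. Particles are either
\emph{ordinary} or \emph{scouts}. The initial particle is ordinary, and only
ordinary particles coalesce.

Step 4 will define a changing set of \emph{held} vertices. A particle that an
ordinary particle sends to an open, non-absorbing, unheld child is a scout, and it
founds a \emph{family}. When a scout is replaced, a particle left in place or sent
to a high child is a scout of the same family. A particle sent anywhere else is
ordinary, and we call such a step a \emph{deviation}. Thus scouts sit only on open
vertices.

When a family is founded, we reveal its genealogy and its steps, but not its
lifetimes. A scout is \emph{relevant} if it, or a descendant in its family, makes a
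deviation. A step is relevant if it is a deviation or creates a relevant scout.
Irrelevant scouts never produce ordinary particles.

This system dominates the dual. To see this, build the dual from a branching walk
with independent lifetimes and choices, erasing each particle that lands on an
occupied node. Attach each dual particle to a particle above it on $\mathcal T$,
which uses its lifetime and choices and, when looking ahead, those of its progeny.
Unattached particles use independent randomness for whatever has not been revealed.
When two ordinary particles merge, at most one attachment remains, and the merged
particle inherits it. This does not change its law, because nothing about the
future of an ordinary particle has been revealed. Distinct dual particles stay
attached to distinct particles.

For a family started at $v$, let $\xi$ record its relevant scouts and relevant
steps. Let $m(\xi)$ be the number of these scouts and $\ell(\xi)$ the total length
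of these steps. Put $\gamma=\kappa^2\beta/12$ and $\Theta=1+1/(2\Lambda)$. We claim
that
\begin{equation}\label{J}
J_v:=\E\big[\Theta^{m(\xi)}e^{\gamma\ell(\xi)};\,m(\xi)\ge1\big]\le w_v^{-\kappa/2}.
\end{equation}
We use downward induction on the weight, with $J=0$ at absorbing vertices. A
deviation from $v$ lands on a weight at most $w_v^2$. By \eqref{clean} and the
induction hypothesis,
\[
I_v:=\sum_{\text{deviations }v\to z}P_{vz}(w_vw_z)^\gamma
+\sum_{z\ {\rm high}}P_{vz}(w_vw_z)^\gamma J_z\le8w_v^{-\kappa/2-\kappa^2/4}.
\]
Conditioning on the first replacement gives
$J_v\le\Theta I_v+\Theta(1-1/\Lambda)(1+I_v)J_v$. The same inequality holds when
the expectation is restricted to families with a bounded number of generations,
where it is finite. As $\Theta(1-1/\Lambda)<1$, we get $J_v\lesssim I_v$, which
proves \eqref{J} for large $\lambda$. In particular, a founding scout is irrelevant
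with probability at least $1/2$.

Say that an ordinary particle at $v$ makes a \emph{quiet move} if it leaves no
particle at $v$ and either goes to the parent of $v$, or goes to an open child
where it is absorbed or is an irrelevant scout. If no child of $v$ is held, quiet
moves occur at rate at least
\[
\varrho_v=\frac12\Big(P_{v,{\rm parent}}+\sum_{z\ {\rm open}}P_{vz}\Big).
\]
By \eqref{clean}, $\varrho_v\ge1/4$ for clean $v$. By \eqref{tainted},
$\varrho_v\ge(2+12\Delta_v^{3/\kappa})^{-1}$ for tainted $v$.

\emph{Step 4: a chain with an explicit invariant measure.} For each non-absorbing
vertex $y$ with parent $x$ we define \emph{tickets at $y$}. A ticket has a rate
$r$, an integer $m\ge0$, and a finite subtree $U$ whose vertex nearest to the root
is $y$.
\begin{itemize}
\item At $y_0$ there is one ticket, with $r=1$, $m=0$ and $U=\{y_0\}$.
\item At any other $y$ that is not open there is one ticket, with
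$r=\Lambda P_{xy}$, $m=0$ and $U=\{y\}$.
\item At any other open $y$ there is a ticket for each nonempty $\xi$, with
$r=\Lambda P_{xy}\Pr(\xi)$ and $m=m(\xi)$. Here $U$ consists of $y$ and its
non-absorbing descendants reached by relevant steps, so $|U|\le m+1$.
\end{itemize}
A ticket first passes through $m$ stages of rate $\Lambda$, one for each relevant
scout, with ancestors first. It then passes through $|U|$ stages that release the
vertices of $U$, children before parents. The stage that releases $v$ has rate
$\varrho_v$. The ticket \emph{holds} its unreleased vertices and is deleted after
its last stage.

A state $\Omega$ is a finite set of tickets with their current stages. Their held
sets are disjoint, and their union $T_\Omega$ is empty or a subtree containing
$y_0$. There are two kinds of transition:
\begin{itemize}
\item If $y\notin T_\Omega$ has its parent in $T_\Omega\cup\{o\}$, each ticket at
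$y$ is created at its rate $r$.
\item A ticket advances at the rate of its current stage, provided that no other
ticket is at a child of a vertex it holds.
\end{itemize}
Define
\[
\mu(\Omega)=\prod_{\text{tickets in }\Omega}
\frac{r}{\text{rate of the current stage}},\qquad\mu(\emptyset)=1.
\]
Creating a ticket in a state $\Omega$ and running it through all its stages is a
cycle of transitions, each with flux $r\mu(\Omega)$. Every transition lies on
exactly one such cycle. Hence $\mu$ is invariant. An invariant measure normalized
at a state dominates the mean occupation measure of an excursion from that state
(\cite{Norris}, Theorem 1.7.6, applied to the jump chain). The exit rate from
$\emptyset$ is one. So the chain started with the ticket at $y_0$ spends mean time
at most $\mu(\Omega)$ in $\Omega$ before it becomes empty.

We couple this excursion with the particles. When an ordinary particle sends a
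particle to an unheld non-absorbing child, create the corresponding ticket, unless
the new particle is an irrelevant scout. Held vertices without an ordinary particle
create tickets by independent clocks. When a ticket is allowed to advance, proceed
as follows:
\begin{itemize}
\item If the scout of its current stage is alive, advance when that scout is
replaced.
\item If it is releasing a vertex with an ordinary particle, advance at a quiet
move of that particle, thinned to rate $\varrho_v$. No child of that vertex is held
at this stage.
\item Otherwise use an independent clock.
\end{itemize}
The chain then has the stated rates. A ticket holds all of $U$ until its relevant
scouts are gone, and the parent of $y$ stays held while a ticket at $y$ exists. A
vertex is released only when it has no ordinary particle. So every ordinary
particle lies in $T_\Omega$, and the particle time of the ordinary particles is at
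most $\sum_\Omega\mu(\Omega)|T_\Omega|$. The total jump rate in a nonempty state is
$O(|T_\Omega|)$, so finiteness of this sum also rules out explosion.

\emph{Step 5: summing the measure.} For $y\ne y_0$ with parent $x$, put
\[
M_y=\sum_{\text{tickets at }y}r\,(m+|U|)\,(w_xw_y)^\gamma e^{\gamma\ell(U)}.
\]
If $y$ is open, \eqref{J} gives
$M_y\lesssim P_{xy}w_y^{2\gamma-\kappa/2}\le P_{xy}$. Otherwise
$M_y=\Lambda P_{xy}(w_xw_y)^\gamma$. By \eqref{clean} for clean $x$ and
\eqref{tainted} for tainted $x$, the sum over the children of $x$ satisfies
$\sum_yM_y\lesssim\Delta_x^{3\gamma/\kappa}$. Therefore
\[
\chi_x:=\ln(1/\varrho_x)+\sum_{y\text{ child of }x}M_y\lesssim\Delta_x^{\beta/2}.
\]
Writing $\chi(T)=\sum_{x\in T}\chi_x$, we have
\begin{equation}\label{tilt}
\sum_{\Omega\ne\emptyset}\mu(\Omega)\,e^{\gamma\ell(T_\Omega)-\chi(T_\Omega)}\le1.
\end{equation}
To prove this, first bound the depth of $T_\Omega$. Let $Z_y$ be the analogous sum
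over arrangements consisting of a ticket at $y$ and all tickets below it, with the
edge into $y$ counted in $\ell$. The rate of any stage is at least the product of
$\varrho_v$ over the vertices held. If $Z_z\le M_z$ at all deeper vertices, each
held $v$ contributes a factor at most $\prod_z(1+Z_z)e^{-M_z}\le1$, the product
being over its children. Hence $Z_y\le M_y$ by induction. The same computation at
$y_0$ gives \eqref{tilt}, and we let the depth bound tend to infinity.

Next we bound $\chi(T)$ for a finite subtree $T$. For each tainted $x\in T$ choose
a bad vertex attaining $\Delta_x$, and let $B$ be the set of chosen vertices. Join
each of them to $T$ by one of the paths of Step 2. Then \eqref{cover} gives
\[
\sum_{z\in B}h_z^\beta\lesssim\ell(T)+\ln N+\sum_{z\in B}\ln h_z .
\]
Since $h_z\ge\lambda$, the last sum can be absorbed on the left. Also
$|T|\le1+\ell(T)/(2\ln\lambda)$. So, for large $N$,
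\[
\chi(T)\le C|T|+C\sum_{z\in B}h_z^{\beta/2}\ln h_z\le\delta\,(\ell(T)+\ln N),
\]
where $\delta\to0$ as $\lambda\to\infty$. Take $\lambda$ so large that
$\delta\le\min(\gamma,\sigma)/2$. By \eqref{tilt},
\[
\sum_\Omega\mu(\Omega)|T_\Omega|\le\sup_T|T|\,e^{\chi(T)-\gamma\ell(T)}
\lesssim N^{\sigma/2}.
\]

It remains to count the scouts. Each ordinary particle founds families at rate at
most $\Lambda$. A scout arriving at a vertex accounts there for mean time one and
sends out $\Lambda$ particles on average. A chain of high children has
$O(\ln\ln N)$ vertices. So a family has particle time at most $(\ln N)^C$, and the
total particle time is at most $N^\sigma$ for large $N$. \done

\medskip
{\it Fixation properties.} We now prove Theorem 1(i). The \emph{rich club} is
$K=\{x:w_x\ge\varepsilon\sqrt N\}$, where the small constant $\varepsilon<1$ is
chosen below. Then $|K|\asymp n$. From here on, $\Phi$ refers to the dual killed on
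$K\cup S$. It is finite because the population is finite and connected.

\medskip\noindent
{\bf Lemma 3.} {\it Under the assumptions of Proposition 1 and for small
$\varepsilon$, whp}
\[
\sum_{x\in K\cup S}\sum_yP_{xy}\Phi(y)\lesssim n,\qquad
\max_y\Phi(y)\le e^{N^{3\sigma}}.
\]

\noindent
{\it Proof.} Let $\Phi_*$ be the maximum of $\Phi$ over the heavy nodes. In
Proposition 1, at most $\Lambda N^\sigma$ particles reach $\mathcal A$ on average.
Letting each of them start its own dual gives
$\Phi(z)\le N^\sigma(1+\Lambda\Phi_*)$ for every light neighbor $z$ of
$\mathcal A$.

For heavy $y\notin K\cup S$ we have $\Phi(y)\le1+\Lambda\sum_zP_{yz}\Phi(z)$. Apply
\eqref{tails} with $u=\varepsilon\sqrt N$ and with $u=N^\theta$ to get
\[
\Phi_*\le1+C\varepsilon^{2(1-\alpha)}\Phi_*
+CN^{\sigma-(1/2-\theta)(1-\alpha)}(1+\Phi_*).
\]
For small $\varepsilon$ and large $N$ this gives $\Phi_*\le2$.

The nodes of $S$ contribute $O(N^{3\sigma})=o(n)$ to the sum in the lemma. By
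\eqref{tails}, the nodes of $K$ contribute at most
\[
2|K|+CN^{\sigma-(1/2-\theta)(1-\alpha)}\sum_{x\in K}(w_x/\sqrt N)^{1-\alpha}
\lesssim n.
\]
Finally, take a shortest path from $K\cup S$ to $y$, and let $y'$ be its first node
outside $K\cup S$. Every nonzero $P_{xz}$ is at least $N^{-3}$. By Lemma 1(d), the
dual from $y'$ follows this path without branching with probability at least
$(\Lambda N^3)^{-N^{2\sigma}}$. Since $\Phi(y')\lesssim N^\sigma$, the second bound
follows. \done

\noindent
{\it Proof of Theorem 1(i).} Start from any state that contains a $\D$. We describe
four successive events, each of conditional probability at least $e^{-Cn}$.

Let $K_1$ be the set of nodes with weight between $W/(\varepsilon\sqrt N)$ and
twice that value. Then $K_1\subset K$, $|K_1|\asymp n$, and each node of $K_1$ is
linked to every other node of $K$. Lemma 1(b) with $u=\sqrt N$ gives
$G_x\lesssim w_xn$ on $K$. Hence
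\begin{equation}\label{club}
P_{xz}\gtrsim\frac{\sqrt N}{w_xn}\qquad(x\in K,\ z\in K_1,\ z\ne x).
\end{equation}

(1) \emph{A defector reaches $K_1$.} Consider a forest with $m$ nodes whose roots
are defectors. In one unit of time, require the roots not to update, and each other
node to update exactly once, in a prescribed order, copying its parent. This has
probability at least $N^{-Cm}$. By Lemma 1(d), a path with $m\lesssim N^{2\sigma}$
suffices.

(2) \emph{Defectors take half of $K_1$.} While their number $j$ in $K_1$ is below
$|K_1|/2$, it falls at rate at most $j$ and, by \eqref{club}, rises at rate
$\gtrsim j$. So with probability bounded below, its next change is upward and
occurs within unit time. We need $O(n)$ such steps.

(3) \emph{Defectors take $K\cup S$.} For one unit of time, require the defectors in
$K_1$ not to update, and every other node of $K$ to update once and copy one of
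them. By \eqref{club} and Stirling's formula, this has probability at least
\[
e^{-Cn}\prod_{i\le|K|}(i/n)^{1/(1+\alpha)}\ge e^{-C'n}.
\]
Then forbid updates in $K$ for another unit of time and carry $\D$ to all of $S$ as
in (1). The forest has $O(N^{4\sigma})$ nodes, and $N^{4\sigma}\ln N=o(n)$.

(4) \emph{The cooperators die out.} Let $\tilde\eta$ be the process with $K\cup S$
pinned to $\D$, and let $\mathcal E$ be the time integral of the total rate of the
suppressed flips. The true process reaches all-$\D$ by time $e^n$ with probability
at least
\[
\E\big[e^{-\mathcal E};\ \tilde\eta\text{ is all-}\D\text{ at time }e^n\big].
\]
By \eqref{compare}, \eqref{dual} and Lemma 3, $\E\,\mathcal E\lesssim n$, and the
mean extinction time of $\tilde\eta$ is at most $RNe^{N^{3\sigma}}=o(e^n)$. By
Markov's inequality the displayed expectation is at least $e^{-Cn}$.

Thus $\D$ fixates within time $2e^n$ with probability at least $e^{-Cn}$. The same
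argument applies to $\C$. The bound is uniform in the initial state, so repeated
trials give $\tau\le e^{C'n}$. \done

\medskip
{\it Metastability of the hubs.} The matching bounds come from the hubs of degree
of order $\sqrt N$. Most neighbors of such a hub copy it at their next update. A
hub that has been a cooperator for a time $t$, in a population of defectors,
therefore earns about $be^{-t}+a(1-e^{-t})$ per link. Over its lifetime this adds
up to $(a+b)/2$ on average, to be compared with $d$. The next proof makes this
precise.

\medskip\noindent
{\bf Proposition 2.} {\it Let $2<\nu<3$, $a,b,c,d>0$ and $a+b>2d$, and fix
$\lambda\ge2$ and $s>0$. There is a set $H$ of hubs with $|H|\asymp n$ such that
the following holds whp. If at least a third of $H$ initially cooperates, then $\C$
is extinct by time $t$ with probability at most $(t+1)e^{-c_1n}$.}

\medskip\noindent
{\it Proof.} \emph{A test function.} Let
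$H_L=\{e^{-L}\sqrt W\le w\le2e^L\sqrt W\}$ and $\pi_y=g_yG_y/(Nn)$, so that
$\pi_xP_{xy}=\pi_yP_{yx}$. Lemma 1(b) with $u=N/w_y$ gives
$\pi_y\asymp(w_y/\sqrt N)^{1+\alpha}$ on $H_L$, with constants independent of $L$.
Hence each unit interval of $\ln w$ carries $\pi$-mass of order $n$. By
\eqref{tails}, a $P$-step from weight $e^v\sqrt W$ leaves $H_L$ with probability
\[
\lesssim e^{-(1-\alpha)(L-v)}+e^{-\alpha(L+v)}.
\]
The Rayleigh quotient of the constant function then shows that $P$ restricted to
$H_L$ has largest eigenvalue at least $1-C/L$.

Fix a small $\epsilon>0$. Choose $H'=H_L$ so that this eigenvalue is at least
$1-\epsilon$. Then choose $H=H_{L'}\supset H'$ so that a step from any node of $H'$
leaves $H$ with probability at most $\epsilon$. On links within $H$ we have
$P_{xy}\asymp1/n$.

Let $\varphi$ be the Perron vector on $H'$, with average value one. The eigenvalue
equation gives $\varphi\lesssim1$. The $\gtrsim n$ nodes of $H'$ with
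$w\ge e^L\sqrt W$ are linked to all others in $H'$, so $\varphi\gtrsim1$ on them
and hence on all of $H'$. By Chernoff's bound, whp every node of $H$ has
$\gtrsim n$ neighbors in $H'$. We can therefore extend $\varphi$ to $H$ by a small
positive constant so that
\begin{equation}\label{perron}
\sum_{x\in H'}P_{yx}\varphi_x\ge(1-\epsilon)\varphi_y\qquad(y\in H).
\end{equation}

\emph{The neighbors of a hub.} Let $Q_y$ be the fraction of cooperators among the
neighbors of $y\in H$. By Lemma 1(c) and \eqref{compare}, its drift is
$\eta_y-Q_y+o(1)$. It jumps by $1/k_y$ at rate at most $k_y$. Let $q_y$ solve
$\dot q_y=\eta_y-q_y$ with $q_y(0)=Q_y(0)$. On any fixed interval $[0,t_0]$,
Bernstein's inequality for martingales gives $|Q_y-q_y|\le\epsilon$ for all
$y\in H$, except with probability $e^{-c_2\sqrt N}\le e^{-n}$. We work up to the
first failure of this bound.

\emph{Growth when rare.} Put $F(q)=b+(a-b)q$ and $\psi(q)=a+(b-a)(1-q)/2$. Both are
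positive on $[0,1]$, and
\[
(1-q)\psi'-\psi=-F,\qquad\psi(0)=(a+b)/2.
\]
Define
\[
X=\sum_{y\in H}\pi_y\varphi_y\eta_y\psi(q_y),\qquad
Z=\sum_{y\in H}\eta_y\asymp X,\qquad
Y=\frac1n\sum_{y\in H}(\eta_y+q_y).
\]
Below, constants in $O(\epsilon)$ depend only on the payoffs, while $C$ may also
depend on $H$.

A cooperator at $y$ flips at rate at most one, so it contributes at least
$-\pi_y\varphi_yF(q_y)$ to the drift of $X$. Its fitness is
$sg_y(F(q_y)+O(\epsilon))$. The neighbors of $x\in H'$ have total fitness at most
$sG_x(d+O(\epsilon)+CY)$. By reversibility, flips to $\C$ in $H'$ contribute at
least
\[
\frac{1-O(\epsilon)}{d+O(\epsilon)+CY}\sum_{y\in H}\pi_y\eta_yF(q_y)
\sum_{x\in H'}P_{yx}\varphi_x(1-\eta_x)\psi(q_x).
\]
By \eqref{perron}, the inner sum is at least $\varphi_y\psi(0)(1-\epsilon-CY)$. So
the drift of $X$ is at least
\[
\Big(\frac{a+b}{2d}-1-O(\epsilon)-CY\Big)\sum_{y\in H}\pi_y\varphi_y\eta_yF(q_y).
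\]
Having chosen $\epsilon$ small, we can choose $\delta>0$ with $\delta n\le|H|/3$
such that this is at least $c_3X$ whenever $Y\le3\delta$.

\emph{Renewal.} Suppose $Z(0)\ge\delta n$. We claim that, for a large constant
$t_0$, $Z\ge\delta n$ again at some time in $[1,t_0]$, except with probability
$e^{-c_1n}$.

If this fails, the equation for $q_y$ gives $Y\le3\delta$ on $[t_1,t_0]$, for a
constant $t_1$ independent of $t_0$. Counting the initial cooperators that have not
updated gives $X(t_1)\ge2c_4n$, with $c_4$ independent of $t_0$, except with
probability exponentially small in $n$. The process $X$ has jumps $O(1)$ at total
rate $O(n)$. So, with a similar exception, its martingale part on $[t_1,t_0]$ stays
above $-c_4n$. Then $X(t)\ge c_4n+c_3\int_{t_1}^tX$, whence
$X(t_0)\ge c_4ne^{c_3(t_0-t_1)}$. For large $t_0$ this contradicts $X\lesssim n$.

Each renewal takes at least unit time, so the strong Markov property completes the
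proof. \done

\noindent
{\it Proof of Theorem 1(ii) and (iii).} For (ii), apply Proposition 2 to both
types. From the fair state both survive until time $e^{c_1n/2}$ with probability
tending to one. Part (i) gives the upper bound.

For (iii), put $\hat g_y=1+sk_y\max(a,b)$ and $\hat G_x=\sum_{y\sim x}\hat g_y$.
Cooperators have $f_y\le\hat g_y$ and defectors have $f_y\ge\hat g_y$. So $x$
copies a $\C$ with probability at most $\sum_{y\sim x}\hat g_y\eta_y/\hat G_x$.
Hence $V=\sum_x\hat g_x\hat G_x(1-\eta_x)$ is a submartingale in $[0,N^C]$. Until
fixation it makes jumps of size at least one at rate at least $N^{-C}$. Thus $V^2$
has drift at least $N^{-C}$, and $\tau\le N^{3C}$.

Since $c+d>2a$, Proposition 2 applies to $\D$. Its initial condition holds for a
single cooperator, and it fails in the fair state with probability at most
$e^{-c_5n}$. Therefore
\[
\phi^C\le N^{3C}/t+(t+1)e^{-c_1n}+e^{-c_5n}.
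\]
Take $t=e^{c_1n/2}$. Part (i) gives the opposite bound. \done

\medskip
{\it Networks with finite degree variance.} When $\nu>3$ the hubs carry a negligible
share of the reproduction, and the exponential law returns.

\medskip\noindent
{\it Proof of Theorem 2.} Put $L=\lambda^{1/8}$ and $H=\{w\le L\lambda\}$. Here
$o(1)$ tends to zero as $\lambda\to\infty$, uniformly in $s\ge1/\lambda$, in the
state and in large $N$. Constants are independent of $\lambda$ and $s$ until the
last paragraph. Fill the nodes outside the giant component with defectors. They
form a fraction $o(1)$ of all nodes~\cite{CL}.

Let $A$ be the adjacency matrix. Bernstein's inequality, a union bound over the
$4^N$ pairs of node sets, and convexity give, whp,
\begin{equation}\label{cut}
\sum_{x\in H}\Big|\sum_{y\in H}(A_{xy}-w_xw_y/W)u_y\Big|\le\lambda^{3/4}N
\qquad\text{for all }u\in[0,1]^H.
\end{equation}
Call $y$ exceptional if $y\notin H$ or $k_y>2L\lambda$. Since $\nu>3$, the law of
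large numbers gives, whp,
\[
\sum_{y\ {\rm exceptional}}(k_y+w_y)^2\lesssim L^{3-\nu}\lambda^2N,
\qquad\text{and hence}\qquad
\sum_{y\notin H}(k_y+w_y)\lesssim L^{2-\nu}\lambda N.
\]

Let $\omega=\sum_{y\in H}w_y\eta_y/W$. Put $\bar f_y=1+sw_y[a\omega+b(1-\omega)]$
for a cooperator and $\bar f_y=1+sw_y[c\omega+d(1-\omega)]$ for a defector.
Applying \eqref{cut} to $\eta$ and $1-\eta$ gives
\[
\sum_{y\in H}|f_y-\bar f_y|\lesssim s\lambda N(\lambda^{-1/4}+L^{2-\nu}).
\]
We now discard the exceptional nodes, use $k_y\le2L\lambda$ on the others, and
apply \eqref{cut} again, with $\bar f_y\lesssim sL\lambda$. For $u=\eta$ and for
$u=1$ this gives
\[
\sum_{x\in H}\Big|\sum_{y\sim x}f_yu_y-\frac{w_x}W\sum_{y\in H}w_y\bar f_yu_y\Big|
\lesssim s\lambda^2N(L\lambda^{-1/4}+L^{3-\nu})=o(s\lambda^2N).
\]
For $u=1$ the subtracted term is $\gtrsim s\lambda^2$. So the probability $p_x$
that $x$ copies a $\C$ satisfies $\sum_{x\in H}|p_x-\bar p|=o(N)$, where
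$\bar p=\sum_Hw_y\bar f_y\eta_y/\sum_Hw_y\bar f_y$.

Let $v_x=w_x(1+sdw_x)$ and $\rho=\sum_Hv_x\eta_x/\sum_Hv_x$. The values
$w_x^2/\lambda^2$ are uniformly integrable, so $\rho$ has drift
$\bar p-\rho+o(1)$. Since $\omega\lesssim\rho$ and $sw_y\ge1$,
\[
\bar p\ge\frac{1+b}{1+d}\,\rho-C\rho^2.
\]
As $b>d$, there is $\delta\in(0,1/9)$ such that, for large $\lambda$, the drift is
bounded below by a positive constant on $\delta\le\rho\le3\delta$.

Fix such a $\lambda$. The process $\rho$ has jumps $O(1/N)$ at total rate at most
$N$. For small $c_6$, the drift of $e^{-c_6N\rho}$ is therefore at most
$CNe^{-3c_6\delta N}$ whenever $\rho\ge\delta$. In the fair state,
$\rho\ge3\delta$ with probability tending to one. From there, $\rho$ falls below
$\delta$ by time $t$ with probability at most $(1+CNt)e^{-2c_6\delta N}$. The same
argument, using $c>a$, applies to the defectors. \done

\medskip
{\it Discussion \& conclusion.} Anomalous fixation, in the sense proposed
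in~\cite{AM12}, does occur in a standard game with local payoffs on a fixed sparse
network. For $2<\nu<3$, positive accumulated payoffs, large $\lambda$ and
$s\ge1/\lambda$, no game keeps the population mixed for a mean time longer than
$\exp(CN^{(3-\nu)/2})$. Converting the rich club and holding it is enough, because
the remaining nodes then lose the other strategy on their own. The proof of this
bound uses the game only through \eqref{compare}. It therefore covers any number of
strategies, and any rule with unit update rates that obeys \eqref{compare}, once
$\lambda\ge\lambda_0(\nu,R)$.

Several questions remain open. We have found the order of $\ln\tau$ and
$\ln\phi^C$ but not their prefactors. We do not know whether Theorem 1(i) holds for
small $\lambda$, for $s<1/\lambda$, or when some payoff vanishes. The borderline
case $\nu=3$ is not covered, nor are the growing trees simulated in~\cite{AM12},
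which have no densely linked rich club.

\end{document}
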